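# A Self-Adjusting MOEA/D Converges at the Optimal Rate on Monotonically Distorted Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOEA/D is widely applied to continuous problems, often with adaptive weights. The only runtime guarantee we know for such an adaptation concerns one discrete bi-objective benchmark. We give a dynamic decomposition for unconstrained problems on $\mathbb R^n$ with any fixed number $m\ge2$ of objectives. The resulting MOEA/D uses Chebyshev subproblems, isotropic Gaussian mutation, and an unbounded archive. Strictly increasing distortions of the objectives do not change its run.

Suppose that the undistorted objectives are smooth and strongly convex with bounded condition number, and that a ball containing their minimizers is known. We prove that after $O(T)$ function evaluations, every Pareto optimum is approximated with expected error $O\big((n^m/T)^{1/(m-1)}\big)$ in the undistorted objectives. Up to logarithmic factors, this bound holds with high probability for the whole front at once. For Lipschitz distortions, it also bounds the expected missing hypervolume. No algorithm that outputs evaluated points has a better dependence on $T$ on this class.

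For coercive, twice continuously differentiable objectives without any convexity, we prove the rate $O(T^{-1/(m-1)})$ at each Pareto optimum that satisfies a uniqueness and a second-order condition. In contrast, with a fixed finite set of weights, the error does not decrease faster than $T^{-2/n}$ at all but finitely many Pareto optima, even on undistorted strongly convex problems.

## 1 Introduction

When a continuous problem has $m$ conflicting objectives, its optimal trade-offs typically form a surface of dimension $m-1$, the *Pareto front*. A finite set can only approximate this surface. The basic question about a multi-objective evolutionary algorithm (MOEA) is therefore how fast its approximation error decreases.

The MOEA/D of Zhang and Li [ZL07] approaches the front through scalar subproblems that exchange solutions. Its mathematical analysis began with [LZZZ16]. It now covers, among other topics, matroid problems [DNNS23], the solution exchange [DEKK26], and the approximation of large fronts [TZD26]. These works consider bit strings and a decomposition that is chosen in advance.

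Doerr, Krejca, and Weeks [DKW26] gave the first guarantee for a *dynamic* decomposition. Their self-adjusting MOEA/D solves each monotonic distortion of the bi-objective LOTZ benchmark within $O(n^4)$ expected evaluations. The two open directions they rank as most demanding are more than two objectives and continuous problems.

In continuous spaces, single-objective theory is well developed. The (1+1) evolution strategy converges linearly on monotonic distortions of smooth strongly convex functions [MFSA22], as do related random searches [GKK+20]. Much less is known for several objectives. Rudolph [Rud98] proved convergence to the Pareto set on a test problem. Beume, Laumanns, and Rudolph [BLR11] studied rates of the SMS-EMOA with a fixed population size, and Teytaud [Tey11] studied the comparison-based complexity of approximating Pareto sets.

For convergence to the entire front of a bi-objective problem, Marescaux and Hansen [MH21] showed that $T$ points miss a hypervolume of $\Omega(1/T)$. Marescaux and Auger [MA21] match this rate on convex fronts, but they assume an exact single-objective solver and count each call as one step. The path-following method of [BDK20] needs second derivatives. We know of no earlier proof that an MOEA attains the optimal rate on a general function class when every function evaluation is counted.

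The single-objective results do not close this gap. Weighted sums work well for undistorted convex objectives, but a distortion can make the front concave, and then they miss its interior. Chebyshev subproblems reach the whole front, but their optima typically lie on sharp ridges, a known obstacle for evolution strategies [Gla20].

**Our contribution:** We propose a self-adjusting MOEA/D for $\mathbb R^n$ and any number $m$ of objectives (Algorithm 1). It measures the objectives at random probe points and places a new weight according to the measured values. Its run is the same for all strictly increasing distortions, so we state errors in the undistorted objectives. For fixed $m$, we prove the following.

- On smooth strongly convex problems with bounded condition number and minimizers in a known ball, the expected error at every Pareto optimum is $O((n^m/T)^{1/(m-1)})$ after $T$ iterations. We also bound the error on the whole front and, for Lipschitz distortions, the missing hypervolume (Theorem 4).
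- On coercive $C^2$ problems, which may be multimodal and have disconnected fronts, the expected error is $O(T^{-1/(m-1)})$ at every regular Pareto optimum, as defined in Section 2 (Theorem 6). The constant depends on the problem and the optimum, but the exponent does not depend on $n$.
- This exponent is best possible (Theorem 9). Replacing our decomposition by a fixed finite set of weights limits it to $2/n$ on undistorted strongly convex problems, except at finitely many Pareto optima (Theorem 10).

The analysis rests on the exchange of solutions. In isolation, already one Chebyshev subproblem of two spheres costs an elitist isotropic strategy $\Omega(\varepsilon^{-1/2})$ evaluations for precision $\varepsilon$ in any fixed dimension $n\ge4$ (Theorem 11). Most offspring are rejected because they move sideways along the front. However, each sideways move is the right one for some other subproblem. Lemma 5 makes this precise, and a new form of the fitness level method (Lemma 1) turns it into a rate.

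Overall, these results give proven guarantees in both of the open directions mentioned above.

## 2 Setting and Terminology

We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. Vectors are compared componentwise.

We minimize $f\colon\mathbb R^n\to\mathbb R^m$ with $m\ge2$ and call the points of $\mathbb R^n$ *individuals*. An individual $y$ *weakly dominates* $x$ if $f(y)\le f(x)$, and *dominates* $x$ if also $f(y)\ne f(x)$. An undominated individual is a *Pareto optimum*.

**Objective functions.** Throughout, $f_i=u_i\circ h_i$. The *distortions* $u_i\colon\mathbb R\to\mathbb R$ are strictly increasing and need not be continuous. The $h_i$ are continuously differentiable and *coercive*, that is, $h_i(x)\to\infty$ as $|x|\to\infty$. The algorithm sees only $f$.

The algorithm receives a starting point $x_0$ and a length $R>0$. We choose coordinates so that $x_0=0$ and $R=1$.

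A problem is *$\kappa$-convex* if every $h_i$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and attains its minimum $0$ at a point $o_i$ with $|o_i|\le1$. Constants and positive factors can be absorbed into $u_i$. So this covers all smooth strongly convex objectives with condition number at most $\kappa$ and minimizers within distance $R$ of $x_0$.

For general $h_i\in C^2$, a Pareto optimum $x^*$ is *regular* if the following two conditions hold.

- **(R1)** No $x\ne x^*$ weakly dominates $x^*$.
- **(R2)** There are $\lambda_1,\dots,\lambda_m>0$ such that $\sum_i\lambda_i\nabla h_i(x^*)=0$ and $\sum_i\lambda_i\nabla^2h_i(x^*)$ is positive definite on the orthogonal complement of the gradients $\nabla h_i(x^*)$.

Condition (R2) is the usual second-order sufficient condition with positive multipliers.

**Approximation quality.** We say that $y$ *$\Delta$-approximates* $x$ if $h(y)\le h(x)+\Delta\mathbf 1$. The *error* of a finite set $P$ at $x$ is
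$$\delta(P,x)=\min_{y\in P}\max_{i\in[m]}\big(h_i(y)-h_i(x)\big).$$
It is non-negative at Pareto optima, and its supremum over them is the additive $\varepsilon$-indicator.

The *missing hypervolume* of $P$ for a bound $\zeta>0$ is the volume of the set of all $z\le(u_1(\zeta),\dots,u_m(\zeta))$ such that $z\ge f(x)$ for some $x\in\mathbb R^n$ but for no $x\in P$.

Our bounds use the quantities
$$\varepsilon_T=\Big(\frac{n^m}{T}\Big)^{1/(m-1)}\qquad\text{and}\qquad\psi(r)=\frac{r^{m-1}}{(4+\ln r)^2}\quad(r\ge1).$$
Differentiation shows that $\psi(r)/\sqrt r$ is non-decreasing. Hence
$$\psi(ar)\ge\sqrt a\,\psi(r)\quad\text{and}\quad\psi(r)\ge\sqrt r/16\qquad\text{for all }a,r\ge1.\tag{1}$$

**Fitness level method.** The classic method [Weg01] adds up the waiting times for successive improvements, and it extends to domination by sums of geometric variables [Doe19]. In our setting, each target has its own level, and its progress depends on the levels of other targets. Waiting for all targets at each level would lose a logarithmic factor. The following version avoids this.

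It applies to any algorithm that creates one offspring per iteration and keeps an archive $P$ that weakly dominates the starting point and all offspring so far.

**Lemma 1.** *Let $X_0,\dots,X_L\subseteq\mathbb R^n$, $\Delta_0,\dots,\Delta_L\ge0$, and $0<p\le p_j\le1$ for $j\in[L]$. Assume that $\delta(P,x)\le\Delta_0$ for all $x\in X_0$ at all times.*

*Fix $s$ consecutive iterations. Assume that for each of them, each $j\in[L]$, and each $x\in X_j$, there is a non-random probability measure $\nu$ on $X_{j-1}$ with the following property. Given the past, with current archive $P$, the offspring $\Delta_j$-approximates $x$ with probability at least*
$$p_j\cdot\nu\{x'\mid\delta(P,x')\le\Delta_{j-1}\}.$$
*Then after these iterations, every $x\in X_L$ satisfies*
$$\Pr[\delta(P,x)>\Delta_L]\le\exp\Big(\sum_{j\in[L]}\frac p{p_j}-\frac{ps}2\Big).$$

*Proof.* Let $P^{(t)}$ be the archive after $t$ of these iterations, and let $b_j(t)=\sup_{x\in X_j}\Pr[\delta(P^{(t)},x)>\Delta_j]$. Then $b_0(t)=0$.

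Fix $j\ge1$ and $x\in X_j$, and let $B_t$ be the event $\delta(P^{(t)},x)>\Delta_j$. Errors never increase, so $B_{t+1}\subseteq B_t$. By assumption,
$$\Pr[B_{t+1}]\le\mathrm E\Big[1_{B_t}\Big(1-p_j+p_j\,\nu\{x'\mid\delta(P^{(t)},x')>\Delta_{j-1}\}\Big)\Big].$$
Since $\nu$ is not random, Fubini's theorem bounds the expectation of the $\nu$-term by $b_{j-1}(t)$. Thus
$$b_j(t+1)\le(1-p_j)\,b_j(t)+p_j\,b_{j-1}(t).$$

Let $Y_1,\dots,Y_L$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_j$. Conditioning on whether $Y_j=1$ shows that the numbers $\Pr[Y_1+\dots+Y_j>t]$ satisfy the same recurrence with equality. They are $0$ for $j=0$, and $1$ for $t=0$ and $j\ge1$. By induction, $b_L(s)\le\Pr[\sum_jY_j>s]$.

As in [Jan18], we have
$$\mathrm E[e^{pY_j/2}]=\frac{p_j}{e^{-p/2}-1+p_j}\le\Big(1-\frac p{2p_j}\Big)^{-1}\le e^{p/p_j}.$$
Markov's inequality completes the proof. ∎

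## 3 The MOEA/D

### 3.1 Classic MOEA/D With the Chebyshev Approach

For a weight $w\in\mathbb R^m_{\ge0}\setminus\{0\}$ and a reference point $z^*\in\mathbb R^m$, the Chebyshev subproblem is to minimize
$$g_w(x)=\max_{i\in[m]}w_i\,|f_i(x)-z_i^*|.$$
The classic MOEA/D fixes finitely many weights. It mutates the best known individual of each subproblem in turn and offers the offspring to neighboring subproblems. Non-dominated solutions are stored in an archive. As in [DKW26], we let all subproblems share all solutions, and we do not use crossover.

### 3.2 Self-Adjusting MOEA/D for Continuous Problems

We take two ideas from [DKW26]. A new weight aims at a point on the boundary of the region dominated by the archive, and the new subproblem starts from its best archive member. In contrast to that work, we choose the boundary point by probing the objectives, and we keep each weight for a single iteration.

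> **Algorithm 1:** The continuous self-adjusting MOEA/D. Ties are broken in favor of the oldest individual.
>
> **Input:** $f\colon\mathbb R^n\to\mathbb R^m$, a starting point $x_0$, and a length $R>0$.
>
> Set $P=\{x_0\}$. For $t=1,2,\dots$, do the following.
>
> 1. *Probe.* Independently for each $i\in[m-1]$, draw a uniform unit vector $d_i$ and a length $\rho_i\ge0$ with density $(1+\rho)^{-2}$. Let $x^{(i)}$ minimize $f_i$ in $P$, and set $\theta_i=f_i(x^{(i)}+R\rho_id_i)$.
> 2. *Insert a subproblem.* Let $P'=\{x\in P\mid f_i(x)\le\theta_i\text{ for all }i\in[m-1]\}$. If $P'=\emptyset$, the parent is $x=x^{(1)}$. Otherwise, set $\theta_m=\min_{P'}f_m$. For $i\in[m]$, set $z_i^*=\min_Pf_i-1$ and $w_i=1/(\theta_i-z_i^*)$. The parent $x$ is the minimizer of $g_w$ in $P$.
> 3. *Generate offspring.* Draw $J\in\mathbb Z$ with $\Pr[J=j]$ proportional to $(1+|j|)^{-2}$. Set $\sigma=2^JR\sqrt{\varepsilon_t}/n$ and $y=x+\sigma N$, where $N$ is a standard Gaussian vector.
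> 4. *Update $P$.* If no member of $P$ weakly dominates $y$, add $y$ and remove the members it dominates.

Drawing a fresh weight in each iteration goes back to [IM98]. Bounds on $m-1$ objectives are the basis of the $\varepsilon$-constraint method [HLW71], which [CLX17] uses for decomposition. Sampling step sizes on many scales follows [GKK+20], and power-law parameter choices follow [DLMN17].

**Invariance.** Let $P'\ne\emptyset$. A member $x$ of $P$ has $g_w(x)\le1$ exactly if $f(x)\le\theta$. In this case $f_m(x)=\theta_m$, and so $g_w(x)=1$. Hence the parent is the minimizer of $f_m$ in $P'$. The run therefore depends only on comparisons within each objective, and it is the same for $f$ and for $h$.

**Runtime.** An iteration costs $m$ function evaluations. We write $\delta_T(x)$ for the error at $x$ of the archive after $T$ iterations. This archive has at most $T+1$ members.

**Basic properties.** Let $\tau\in\mathbb R^{m-1}$ consist of the undistorted probe values, so that $\theta_i=u_i(\tau_i)$. Given $P$, the parent is a function of $\tau$. The next lemma shows that the decomposition neglects no part of the undistorted objective space. For an individual $x'$, define the cube
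$$Q_{\Delta,\gamma}(x')=\prod_{i\in[m-1]}\big[h_i(x')+\Delta,\ h_i(x')+\Delta+\gamma\big].$$

**Lemma 2.** *Let $H\in\mathbb R$ and $D,G\ge1$ be such that each set $\{h_i\le H\}$ has diameter at most $D$ and $|\nabla h_i|\le G$ on it. Put $\beta=G^{-1}(1+D)^{-2}$. Fix the archive $P$, $\Delta\ge0$, and $\gamma>0$. Let $A$ be a compact set of individuals $x'$ that satisfy $\delta(P,x')\le\Delta$ and $\max_ih_i(x')+\Delta+\gamma\le H$.*

1. *If $\tau\in Q_{\Delta,\gamma}(x')$ for some $x'\in A$, then the parent $(\Delta+\gamma)$-approximates $x'$.*
2. *For $U=\bigcup_{x'\in A}Q_{\Delta,\gamma}(x')$, we have $\Pr[\tau\in U]\ge\beta^{m-1}\operatorname{vol}(U)$.*

*Proof.* For the first claim, some $y\in P$ $\Delta$-approximates $x'$, and this $y$ lies in $P'$. So the parent $x$ satisfies $h_m(x)\le h_m(y)\le h_m(x')+\Delta$. For $i<m$, it satisfies $h_i(x)\le\tau_i\le h_i(x')+\Delta+\gamma$.

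For the second claim, assume $A\neq\emptyset$. Then $U$ lies in the product of the intervals $I_i=[\min_Ph_i,H]$. Since the $\tau_i$ are independent, it suffices to show $\Pr[\tau_i\in B]\ge\beta\operatorname{vol}(B)$ for Borel sets $B\subseteq I_i$.

Fix $d_i$ and let $\phi(\rho)=h_i(x^{(i)}+\rho d_i)$. By coercivity, there is a first $\rho^*\ge0$ with $\phi(\rho^*)=H$, and $\rho^*\le D$. On $[0,\rho^*]$, the function $\phi$ is $G$-Lipschitz and its image contains $B$. So the preimage of $B$ in this interval has measure at least $\operatorname{vol}(B)/G$. The density of $\rho_i$ is at least $(1+D)^{-2}$ there. ∎

**Lemma 3.** *Let $a>0$, $r\ge1$, $T/2<t\le T$, and $\sigma'=a\sqrt{r\varepsilon_T}/n$. Exactly one possible step size of iteration $t$ lies in $[\sigma',2\sigma')$. It is drawn with probability at least $c_a(4+\ln r)^{-2}$, where $c_a>0$ depends only on $a$.*

*Proof.* The possible step sizes form a geometric progression with ratio $2$. Since $\varepsilon_T\le\varepsilon_t\le2\varepsilon_T$, the one in question has $|J|\le|\log_2a|+\frac12\log_2r+1$. ∎

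## 4 Mathematical Runtime Analysis on Distorted Strongly Convex Functions

The following theorem is our main result.

**Theorem 4.** *For all $m\ge2$ and $\kappa\ge1$, there are constants $C,c>0$ such that the following holds for Algorithm 1 on every $\kappa$-convex problem, in every dimension $n$, and for all $T\ge1$.*

1. *Every Pareto optimum $x^*$ satisfies $\mathrm E[\delta_T(x^*)]\le C\varepsilon_T$. Moreover, for all $r\ge C$,*
$$\Pr[\delta_T(x^*)>r\varepsilon_T]\le e^{-cn\psi(r)}.$$
2. *Let $\Lambda=3+(\ln T)/n$. With probability at least $1-1/T$, all Pareto optima $x^*$ simultaneously satisfy*
$$\delta_T(x^*)\le C(\Lambda\ln^2\Lambda)^{1/(m-1)}\varepsilon_T.$$
3. *If all $u_i$ are $K$-Lipschitz on $[0,\zeta]$, the expected missing hypervolume for the bound $\zeta$ is at most $CK^m\zeta^{m-1}\varepsilon_T$.*

For two objectives, the expected error is thus $O(n^2/T)$. The algorithm needs to know neither $\kappa$, nor the distortions, nor a target precision.

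In this section, $C$ and $c$ denote positive constants that depend only on $m$ and $\kappa$ and may change from line to line.

We first collect some standard facts. We have $\frac12|x-o_i|^2\le h_i(x)\le\frac\kappa2|x-o_i|^2$. In particular, $h_i(0)\le\kappa/2$, so all errors are at most $\kappa/2$ at all times.

Every individual $x$ is weakly dominated by a Pareto optimum, namely by a minimizer of $\sum_ih_i$ on the compact set $\{h\le h(x)\}$.

By convexity, every Pareto optimum $x^*$ minimizes $\sum_i\lambda_ih_i$ for some $\lambda\ge0$ with $\sum_i\lambda_i=1$ [Mie99]. Hence
$$\sum_i\lambda_i\nabla h_i(x^*)=0\qquad\text{and}\qquad\sum_i\lambda_i\big(h_i(x)-h_i(x^*)\big)\ge\tfrac12|x-x^*|^2\quad\text{for all }x.\tag{2}$$
Taking $x=0$ gives $|x^*|\le\sqrt\kappa$.

The next lemma is the core of the analysis. A mutation changes the objectives to first order through its component in the span of the gradients. For small errors, this change is typically far larger than the progress we hope for. We therefore pair each such component with a subproblem that is displaced from $x^*$ in the opposite direction, so that the two first-order terms cancel.

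**Lemma 5.** *Consider a $\kappa$-convex problem, and let $\eta=1/(48\kappa n)$. Let $x^*$ be a Pareto optimum, $0<\Delta\le\kappa$, and $\sigma\in[\eta\sqrt\Delta,2\eta\sqrt\Delta]$. There is a probability measure $\nu$ on $\mathbb R^n$ such that for every archive $P$, an iteration with step size $\sigma$ creates a $(1-\eta/2)\Delta$-approximation of $x^*$ with probability at least*
$$c\,(\Delta/n)^{m-1}\cdot\nu\{x'\mid\delta(P,x')\le\Delta\}.$$

*Proof.* Put $\alpha=1/(64\kappa)$ and $\gamma=\eta\Delta/8$. Let $\nabla_i=\nabla h_i(x^*)$, and let $V$ be the span of the $\nabla_i$. For $\xi_1\in V$, define
$$x'(\xi_1)=x^*-\frac{\xi_1}{1-\eta}.$$
Let $\nu$ be the law of $x'(\xi_1)$, where $\xi_1$ is a centered isotropic Gaussian on $V$ with standard deviation $\sigma$, conditioned on $|\xi_1|\le\alpha\sigma$. Call $\xi_1$ *good* if $|\xi_1|\le\alpha\sigma$ and $\delta(P,x'(\xi_1))\le\Delta$.

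Let $\pi_0>0$ be the probability that a standard Gaussian in $\mathbb R^{m+1}$ has norm at most $\alpha$. In lower dimensions, this probability is at least $\pi_0$.

**Step 1: the subproblem.** Fix a good $\xi_1$ and write $x'=x'(\xi_1)$. We have $|x'-x^*|\le2\alpha\sigma\le1$, so $|x'-o_i|\le3\sqrt\kappa$ and $h_i(x')+\Delta+\gamma\le7\kappa^2$. Lemma 2 applies with $H=7\kappa^2$, $D=8\kappa$, $G=4\kappa^2$, and $A=\{x'\}$. It yields
$$\Pr[\tau\in Q_{\Delta,\gamma}(x')]\ge(\beta\gamma)^{m-1}.\tag{3}$$

Fix $\tau$ in this cube, and let $x$ be the parent. Note that $\frac\kappa2|x'-x^*|^2\le2\kappa\alpha^2\sigma^2\le\gamma$. Lemma 2 and the Lipschitz continuity of the gradients give, for all $i\in[m]$,
$$h_i(x)\le h_i(x')+\Delta+\gamma\le h_i(x^*)-\frac{\nabla_i\cdot\xi_1}{1-\eta}+\Delta+2\gamma.\tag{4}$$
We average (4) with the weights $\lambda_i$. By (2), the linear terms cancel and $\frac12|x-x^*|^2\le\Delta+2\gamma$. Hence $|x-x^*|\le2\sqrt\Delta$.

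**Step 2: the mutation.** Let $v=\eta(x^*-x)$, so that $|v|\le2\sigma$. By convexity and (4),
$$h_i(x+v)\le h_i(x^*)-\nabla_i\cdot\xi_1+(1-\eta)\Delta+2\gamma.$$
Let $b_i=\nabla h_i(x+v)-\nabla_i$. Then $|b_i|\le2\kappa\sqrt\Delta$. For every $\xi\in\xi_1+V^\perp$, we have $\nabla_i\cdot\xi=\nabla_i\cdot\xi_1$, and therefore
$$h_i(x+v+\xi)\le h_i(x^*)+(1-\eta)\Delta+2\gamma+b_i\cdot\xi+\tfrac\kappa2|\xi|^2.\tag{5}$$

Let $V'$ be spanned by the projections of $v,b_1,\dots,b_m$ onto $V^\perp$, so that $\dim V'\le m+1$. Write $\xi=\xi_1+\xi_2+\xi_3$ with $\xi_2\in V'$ and $\xi_3$ orthogonal to $V+V'$. Suppose that
$$|\xi_2|\le\alpha\sigma\qquad\text{and}\qquad|\xi_3|^2\le2n\sigma^2.\tag{6}$$
Since $\xi_3$ is orthogonal to all $b_i$, we obtain
$$b_i\cdot\xi\le2\kappa\sqrt\Delta\cdot2\alpha\sigma\le\gamma\qquad\text{and}\qquad\tfrac\kappa2|\xi|^2\le\tfrac32\kappa n\sigma^2\le6\kappa n\eta^2\Delta=\gamma.$$
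By (5), the individual $x+v+\xi$ is then a $(1-\eta/2)\Delta$-approximation of $x^*$.

Let $\varphi$ be the density of $\sigma N$. Since $\xi_3$ is also orthogonal to $v$, condition (6) implies
$$\frac{\varphi(v+\xi)}{\varphi(\xi)}=\exp\Big(-\frac{|v|^2+2v\cdot\xi}{2\sigma^2}\Big)\ge e^{-2-4\alpha}\ge e^{-3}.$$
Under $\varphi$, the three components of $\xi$ are independent. By Markov's inequality for $|\xi_3|^2$, condition (6) has probability at least $\pi_0/2$.

**Step 3: integration.** Let $S$ be the set of $(1-\eta/2)\Delta$-approximations of $x^*$. For every value of $\tau$, let $x(\tau)$ be the parent and $v(\tau)=\eta(x^*-x(\tau))$. For fixed $\tau$, we write the mutation vector as $v(\tau)+\xi_1+\xi'$ with $\xi_1\in V$ and $\xi'\in V^\perp$. By Tonelli's theorem,
$$\Pr[y\in S]=\int_V\mathrm E_\tau\Big[\int_{V^\perp}\varphi\big(v(\tau)+\xi_1+\xi'\big)\,1_S\big(x(\tau)+v(\tau)+\xi_1+\xi'\big)\,d\xi'\Big]d\xi_1.$$
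Here an integral over a zero-dimensional space means evaluation at $0$.

Let $\varphi_V$ be the marginal of $\varphi$ on $V$. If $\xi_1$ is good and $\tau\in Q_{\Delta,\gamma}(x'(\xi_1))$, then Step 2 bounds the inner integral from below by $\frac12e^{-3}\pi_0\,\varphi_V(\xi_1)$. Together with (3), this gives
$$\Pr[y\in S]\ge\tfrac12e^{-3}\pi_0(\beta\gamma)^{m-1}\int_{\xi_1\text{ good}}\varphi_V(\xi_1)\,d\xi_1.$$
The last integral is at least $\pi_0\,\nu\{x'\mid\delta(P,x')\le\Delta\}$. Since $\gamma=\Delta/(384\kappa n)$, the claim follows. ∎

*Proof of Theorem 4.* **Part 1.** Let $r\ge1$. We may assume $r\varepsilon_T<\kappa/2$, since otherwise the probability in question is $0$. Set
$$\Delta_j=r\varepsilon_T(1-\eta/2)^{j-L}\qquad(j=0,\dots,L),$$
where $L$ is minimal with $\Delta_0\ge\kappa/2$. Then $\Delta_0\le\kappa$. We apply Lemma 1 with $X_j=\mathbb R^n$ to the iterations $t\in(T/2,T]$, of which there are at least $T/2$.

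Fix $j\in[L]$ and put $r_j=\Delta_{j-1}/\varepsilon_T$. By Lemma 3 with $a=1/(48\kappa)$, the step size is the unique one in $[\eta\sqrt{\Delta_{j-1}},2\eta\sqrt{\Delta_{j-1}})$ with probability at least $c(4+\ln r_j)^{-2}$. Given a target $x\in\mathbb R^n$, we apply Lemma 5 to a Pareto optimum that weakly dominates $x$. Since $(\Delta_{j-1}/n)^{m-1}=r_j^{m-1}n/T$, the assumption of Lemma 1 holds with
$$p_j=c\,n\,\psi(r_j)/T,$$
where $c$ is small enough that $p_j\le1$.

Let $p=c\,n\,\psi(r)/T$. By (1), we have $p\le p_j$ and
$$\sum_j\frac p{p_j}\le\sum_{k\ge1}(1-\eta/2)^{k/2}\le\frac4\eta=192\kappa n.$$
Lemma 1 now gives
$$\Pr[\delta_T(x^*)>r\varepsilon_T]\le\exp\big(192\kappa n-cn\psi(r)/4\big).$$
For $r\ge C$, this is the claimed tail bound. Integrating it with the help of (1) bounds the expectation.

**Part 2.** Every Pareto optimum satisfies $|x^*-o_i|\le2\sqrt\kappa$, so $h(x^*)\in[0,2\kappa^2]^m$. Since $1/\varepsilon_T\le T$, this box is covered by at most $(3\kappa^2T)^m$ cubes of side $\varepsilon_T$. From each cube that contains the $h$-value of a Pareto optimum, select one such optimum. The largest error over all Pareto optima exceeds the largest error over the selected ones by at most $\varepsilon_T$.

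Let $r=C(\Lambda\ln^2\Lambda)^{1/(m-1)}$. As $C$ grows, $\psi(r)/\Lambda$ tends to infinity uniformly in $\Lambda\ge3$. Since $n\Lambda\ge3+\ln T$, a sufficiently large $C$ ensures $e^{-cn\psi(r)}\le(3\kappa^2T)^{-m}/T$. A union bound over the selected optima proves the claim.

**Part 3.** Let $M$ be the set of all $z\in[0,\zeta]^m$ with $z\ge h(x)$ for some $x\in\mathbb R^n$ but for no $x$ in the archive. The missing hypervolume is the volume of the image of $M$ under $(u_1,\dots,u_m)$. So it is at most $K^m\operatorname{vol}(M)$.

Consider a line parallel to $\mathbf 1$. By coercivity, it has a lowest point $z$ such that $z\ge h(x^*)$ for some Pareto optimum $x^*$. Neither $z$ nor $x^*$ depends on the run. Some archive member $y$ satisfies $h(y)\le z+\delta_T(x^*)\mathbf 1$. So the line meets $M$ in a set of length at most $\sqrt m\,\delta_T(x^*)$, which has expectation at most $C\varepsilon_T$ by Part 1.

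The projection of $[0,\zeta]^m$ along $\mathbf 1$ has volume at most $C\zeta^{m-1}$. Fubini's theorem yields $\mathrm E[\operatorname{vol}(M)]\le C\zeta^{m-1}\varepsilon_T$. ∎

## 5 Mathematical Runtime Analysis on Non-Convex Functions

Convexity gave us bounds that are uniform over the front and polynomial in $n$. The exponent itself does not require convexity.

**Theorem 6.** *Let $h_1,\dots,h_m$ be coercive and twice continuously differentiable, and let $x^*$ be a regular Pareto optimum. For every starting point $x_0$, every $R>0$, and all distortions, Algorithm 1 satisfies*
$$\mathrm E[\delta_T(x^*)]=O\big(T^{-1/(m-1)}\big).$$
*The implicit constant depends on $h$, $x^*$, $x_0$, and $R$, but not on the distortions.*

In this section, all constants may depend on $h$, $x^*$, $x_0$, and $R$, and thus on $n$. Let $\nabla_i=\nabla h_i(x^*)$, let $V$ be the span of these vectors, and let $k=\dim V$. Let $\Pi$ be the orthogonal projection onto $V$. For all $e\in\mathbb R^n$,
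$$|\Pi e|\le C\max_{i\in[m]}\nabla_i\cdot e\qquad\text{and}\qquad|\Pi e|\le C\max_{i\in[m-1]}|\nabla_i\cdot e|.\tag{7}$$
Indeed, since $\sum_i\lambda_i\nabla_i=0$ with all $\lambda_i>0$, both maxima are positive on the unit sphere of $V$, which is compact.

Our targets are the sets $X(\Delta)=\{x^*+\xi\mid\xi\in V,\ |\xi|\le\sqrt\Delta\}$. Let $\nu_\Delta$ be the uniform distribution on $X(\Delta)$. We first show that approximations of these targets are close to $x^*$.

**Lemma 7.** *There is $\bar\Delta\in(0,1]$ such that for all $0<\Delta\le\bar\Delta$, every $x$ that $2\Delta$-approximates a point of $X(\Delta)$ satisfies $|x-x^*|\le C\sqrt\Delta$.*

*Proof.* Let $e=x-x^*$. We have $h(x)\le h(x^*)+C\sqrt\Delta\,\mathbf 1$. By coercivity and (R1), $|e|$ tends to $0$ as $\Delta\to0$, uniformly over all such $x$. Taylor's theorem gives $\nabla_i\cdot e\le C(\sqrt\Delta+|e|^2)$ for all $i$. By (7), we get $|\Pi e|\le C(\sqrt\Delta+|e|^2)$.

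The function $\ell=\sum_i\lambda_ih_i$ has gradient $0$ at $x^*$. So $\ell\le\ell(x^*)+C\Delta$ on $X(\Delta)$, and hence $\ell(x)\le\ell(x^*)+C\Delta$. By (R2), we have $e^\top\nabla^2\ell(x^*)e\ge c|e|^2-C|\Pi e|^2$. Expanding $\ell$ at $x^*$ yields
$$c|e|^2\le C\Delta+C|e|^4+o(|e|^2).$$
For small $\Delta$, the left side absorbs the last two terms. ∎

**Lemma 8.** *Let $0<\Delta\le\bar\Delta/2$, $z\in X(\Delta)$, and $\sigma\in[\sqrt\Delta,2\sqrt\Delta]$. For every archive $P$, an iteration with step size $\sigma$ creates a $\Delta$-approximation of $z$ with probability at least*
$$c\,\Delta^{m-1}\cdot\nu_{2\Delta}\{x'\mid\delta(P,x')\le2\Delta\}.$$

*Proof.* Let $A=\{x'\in X(2\Delta)\mid\delta(P,x')\le2\Delta\}$, and let $U$ be the union of the cubes $Q_{2\Delta,2\Delta}(x')$ over $x'\in A$.

Suppose that the cubes of $x',x''\in A$ intersect. Then $|h_i(x')-h_i(x'')|\le2\Delta$ for $i<m$, so Taylor's theorem gives $|\nabla_i\cdot(x'-x'')|\le C\Delta$. By (7), we get $|x'-x''|\le C\Delta$. Hence the points $x'$ whose cube contains a given vector have $\nu_{2\Delta}$-measure at most $C\Delta^{k/2}$. By Fubini's theorem,
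$$(2\Delta)^{m-1}\nu_{2\Delta}(A)\le C\Delta^{k/2}\operatorname{vol}(U).$$
Lemma 2, with a sufficiently large constant $H$, shows that $\tau\in U$ with probability at least $c\Delta^{m-1-k/2}\nu_{2\Delta}(A)$. In this case, the parent $4\Delta$-approximates a point of $X(2\Delta)$. By Lemma 7, it is within distance $C\sqrt\Delta$ of $x^*$.

For a constant $a\in(0,1]$, let
$$S=\{z+\xi\mid|\Pi\xi|\le a\Delta,\ |\xi-\Pi\xi|\le a\sqrt\Delta\}.$$
On $S$, we have $h_i(z+\xi)-h_i(z)\le\nabla_i\cdot\xi+C\sqrt\Delta\,|\xi|\le Ca\Delta$. So for small $a$, all points of $S$ $\Delta$-approximate $z$.

The set $S$ has volume $c\Delta^{k+(n-k)/2}$ and lies within distance $C\sigma$ of the parent. The density of the offspring is therefore at least $c\Delta^{-n/2}$ on $S$, and the offspring lies in $S$ with probability at least $c\Delta^{k/2}$. Multiplying the two probabilities proves the claim. ∎

*Proof of Theorem 6.* Let $T$ be large enough that $\varepsilon_T\le\bar\Delta$, and let $1\le r\le\bar\Delta/\varepsilon_T$. For $j\in[L]$, set $r_j=2^{L-j}r$, $\Delta_j=r_j\varepsilon_T$, and $X_j=X(\Delta_j)$, where $L$ is chosen so that $\Delta_1\in(\bar\Delta/2,\bar\Delta]$. Let $X_0=\{x_0\}$ and $\Delta_0=0$.

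By Lemma 3 with $a=n$, each iteration $t\in(T/2,T]$ uses a step size in $[\sqrt{\Delta_j},2\sqrt{\Delta_j})$ with probability at least $c(4+\ln r_j)^{-2}$. For $j\ge2$, Lemma 8 thus verifies the assumption of Lemma 1 with $p_j=c\,\psi(r_j)/T$.

The same holds for $j=1$. By Lemma 2, we have $\tau\in Q_{0,1}(x_0)$ with constant probability, and then the parent lies in a fixed bounded set. The error $\Delta_1$ and the step size lie between positive constants. So the offspring $\Delta_1$-approximates any given point of $X_1$ with constant probability.

We apply Lemma 1 with $p=c\,\psi(r)/T$. By (1), we have $\sum_jp/p_j\le\sum_{i\ge0}2^{-i/2}\le4$. Since $x^*\in X_L$,
$$\Pr[\delta_T(x^*)>r\varepsilon_T]\le e^{4-c\psi(r)}.$$
As $\delta_T(x^*)\le\delta_0(x^*)$, we conclude with (1) that
$$\mathrm E[\delta_T(x^*)]\le\varepsilon_T\Big(1+\int_1^\infty e^{4-c\psi(r)}\,dr\Big)+\delta_0(x^*)\,e^{4-c\psi(\bar\Delta/\varepsilon_T)}=O(\varepsilon_T).\qquad∎$$

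## 6 Lower Bounds

In this section, all problems are undistorted, that is, $f=h$.

**Arbitrary algorithms.** A counting argument shows that the exponent $1/(m-1)$ is optimal. For two objectives, the hypervolume bound is known in greater generality [MH21].

Let $n\ge m$ and $h_i(x)=\frac12|x-e_i|^2$, where $e_i$ is the $i$-th unit vector. This problem is $1$-convex. Let $S$ be the set of points $\sum_i\lambda_ie_i$ with $\sum_i\lambda_i=1$ and all $\lambda_i\ge1/(2m)$. Each such point is the unique minimizer of $\sum_i\lambda_ih_i$ and a regular Pareto optimum.

**Theorem 9.** *There is $c>0$, depending only on $m$, such that on this problem, every set $P$ of at most $T$ individuals has error greater than $cT^{-1/(m-1)}$ on at least half of $S$. Its missing hypervolume for the bound $2$ is at least $cT^{-1/(m-1)}$.*

*Moreover, for any sequence of random sets $P_T$ with $|P_T|\le T$, the points of $S$ with expected error $o(T^{-1/(m-1)})$ form a null set in $S$.*

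*Proof.* Suppose that $y$ $\varepsilon$-approximates $x^*=\sum_i\lambda_ie_i\in S$, and let $a_i=h_i(y)-h_i(x^*)$. From $a_i\le\varepsilon$ and $\sum_i\lambda_ia_i\ge0$, we get $a_i\ge-2m\varepsilon$. Hence, for $i<m$,
$$|(y_m-y_i)-(\lambda_m-\lambda_i)|=|a_i-a_m|\le3m\varepsilon.$$
The numbers $\lambda_m-\lambda_i$ are affine coordinates on $S$. So $y$ $\varepsilon$-approximates at most a fraction $C\varepsilon^{m-1}$ of $S$, where $C\ge1$ depends only on $m$. Taking $\varepsilon=(2CT)^{-1/(m-1)}$ proves the first claim.

If the error at $x^*\in S$ exceeds $\varepsilon$, then the segment $h(x^*)+[0,\varepsilon]\mathbf 1\subseteq[0,2]^m$ counts toward the missing hypervolume. Since $h_i(x^*)-h_m(x^*)=\lambda_m-\lambda_i$, the map $(x^*,s)\mapsto h(x^*)+s\mathbf 1$ is injective with constant non-zero Jacobian. So these segments fill a volume of at least $c\varepsilon$.

For the last claim, fix $a>0$. At each point with expected error $o(T^{-1/(m-1)})$, the probability of an error of at most $aT^{-1/(m-1)}$ tends to $1$. By dominated convergence, these points make up at most a fraction $Ca^{m-1}$ of $S$. Now let $a\to0$. ∎

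**Static decompositions.** With finitely many weights, most of the front is reached only by chance, and the exponent deteriorates with the dimension.

**Theorem 10.** *Consider an undistorted $\kappa$-convex problem, the reference point $z^*=0$, and a fixed finite set $W$ of weights. Modify Algorithm 1 so that its parent minimizes $g_w$ in $P$ for some $w\in W$, chosen by any rule. Then for all but at most $|W|+1$ Pareto optima $x^*$, and every positive sequence $a_T=o(T^{-2/n})$, we have $\Pr[\delta_T(x^*)\le a_T]\to0$.*

*Proof.* Each $g_w$ is strongly convex and so has a unique minimizer. Let $x^*$ differ from these minimizers and from $x_0$.

All parents lie in the bounded set $\bigcup_{w\in W}\{g_w\le g_w(x_0)\}$. Iteration $t$ uses a step size in $[1,2)$ with probability $\Omega((4+\ln t)^{-2})$, and these probabilities have an infinite sum. So every fixed ball almost surely receives an offspring. Hence the best archive member for each $g_w$ converges to the minimizer of $g_w$. It follows that for some constant $b>0$, almost surely only finitely many iterations have a parent within distance $2b$ of $x^*$.

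By (2), an $a_T$-approximation of $x^*$ lies within distance $\sqrt{2a_T}$ of $x^*$. At distance at least $b$ from its mean, an isotropic Gaussian has a density bounded by a constant that depends only on $n$ and $b$, whatever its step size. For fixed $t_0$ and large $T$, we thus have
$$\Pr[\delta_T(x^*)\le a_T]\le\Pr[\text{a parent after iteration }t_0\text{ is within }2b\text{ of }x^*]+\Pr[\delta_{t_0}(x^*)\le a_T]+O(Ta_T^{n/2}).$$
Since $\delta_{t_0}(x^*)>0$ almost surely, the last two terms vanish as $T\to\infty$. The first vanishes as $t_0\to\infty$. ∎

**Isolated subproblems.** Finally, we show that linear convergence fails on a single Chebyshev subproblem. Let $h_{1,2}(x)=\frac12|x\mp e_1|^2$, and write $x=(x_1,\bar x)$ with $\bar x\in\mathbb R^{n-1}$. For $w=(1,1)$ and $z^*=0$, the optimality gap of the subproblem is
$$g(x)=g_w(x)-\tfrac12=|x_1|+\tfrac12x_1^2+\tfrac12|\bar x|^2.$$

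**Theorem 11.** *Let $n\ge4$. Consider a strategy that samples $y=x+\sigma N$ and replaces $x$ by $y$ exactly if $g(y)\le g(x)$, where $\sigma>0$ may depend arbitrarily on the past. If initially $|\bar x|=r_0>0$, then after $T$ iterations,*
$$\Pr[g(x)\le\varepsilon]\le\sqrt{2\varepsilon}\,\big(1/r_0+2\sqrt n\,T\big).$$

*Proof.* We bound the drift of the potential $1/|\bar x|$. Let $r=|\bar x|$, and condition on $y_1$ and on $\rho=|\bar y-\bar x|$. Then $\bar y$ is uniform on a sphere around $\bar x$. The function $1/|\cdot|$ is superharmonic in dimension $n-1\ge3$, so the conditional expectation of $1/|\bar y|$ is at most $1/r$.

If acceptance does not depend on the position of $\bar y$ on this sphere, the conditional drift is thus at most $0$. Otherwise, it is at most $1/r$.

On the sphere, $\frac12|\bar y|^2$ ranges over an interval of length $2r\rho$. So the second case requires $|y_1|+\frac12y_1^2$ to lie in an interval of this length. This confines $y_1$ to a set of measure at most $4r\rho$. Since $y_1$ is independent of $\rho$ and has density at most $1/(2\sigma)$, the second case has probability at most $2r\rho/\sigma$, given $\rho$.

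The drift is therefore at most $2\,\mathrm E[\rho]/\sigma\le2\sqrt n$. Since $g(x)\le\varepsilon$ implies $1/|\bar x|\ge1/\sqrt{2\varepsilon}$, Markov's inequality proves the claim. ∎

## 7 Conclusion

We showed that a dynamic decomposition lets a mutation-based MOEA/D approach a continuous Pareto front at the optimal rate $T^{-1/(m-1)}$. This holds in expectation at every Pareto optimum of a monotonically distorted smooth strongly convex problem, and at every regular Pareto optimum of a distorted coercive $C^2$ problem. The proofs show how the subproblems help each other: offspring that are useless for their parent's subproblem drive the progress of others.

Several questions remain open. Our bounds are tight in $T$, but we do not know whether the factor $n^m$ is necessary, nor the logarithmic factor in the simultaneous bound. Crossover or a learned mutation distribution might reduce the dependence on $n$. The non-convex guarantee is pointwise, and its constant can be exponential in $n$. It would also be interesting to treat constraints, success-based step sizes, and archives of a prescribed size.

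## References

[BDK20] E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

[BLR11] N. Beume, M. Laumanns, G. Rudolph. Convergence rates of SMS-EMOA on continuous bi-objective problem classes. FOGA, 2011.

[CLX17] J. Chen, J. Li, B. Xin. DMOEA-εC: Decomposition-based multiobjective evolutionary algorithm with the ε-constraint framework. IEEE Trans. Evol. Comput., 2017.

[DEKK26] B. Doerr, M. Elmoutassim, M. S. Krejca, G. Mushiata Kibulu. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373, 2026.

[DKW26] B. Doerr, M. S. Krejca, N. Weeks. A dynamic decomposition strategy for the MOEA/D with proven performance guarantees. arXiv:2610.35334, 2026.

[DLMN17] B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. GECCO, 2017.

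[DNNS23] A. V. Do, A. Neumann, F. Neumann, A. M. Sutton. Rigorous runtime analysis of MOEA/D for solving multi-objective minimum weight base problems. NeurIPS, 2023.

[Doe19] B. Doerr. Analyzing randomized search heuristics via stochastic domination. Theor. Comput. Sci., 2019.

[GKK+20] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. ICLR, 2020.

[Gla20] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. Evol. Comput., 2020.

[HLW71] Y. Y. Haimes, L. S. Lasdon, D. A. Wismer. On a bicriterion formulation of the problems of integrated system identification and system optimization. IEEE Trans. Syst. Man Cybern., 1971.

[IM98] H. Ishibuchi, T. Murata. A multi-objective genetic local search algorithm and its application to flowshop scheduling. IEEE Trans. Syst. Man Cybern. C, 1998.

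[Jan18] S. Janson. Tail bounds for sums of geometric and exponential variables. Statist. Probab. Lett., 2018.

[LZZZ16] Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, J. Zhang. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. IEEE Trans. Evol. Comput., 2016.

[MA21] E. Marescaux, A. Auger. Multiobjective hypervolume based ISOOMOO algorithms converge with at least sublinear speed to the entire Pareto front. HAL preprint, 2021.

[MFSA22] D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467, 2022.

[MH21] E. Marescaux, N. Hansen. Hypervolume in biobjective optimization cannot converge faster than Ω(1/p). GECCO, 2021.

[Mie99] K. Miettinen. *Nonlinear Multiobjective Optimization*. Kluwer, 1999.

[Rud98] G. Rudolph. On a multi-objective evolutionary algorithm and its convergence to the Pareto set. IEEE ICEC, 1998.

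[Tey11] O. Teytaud. Comparison-based complexity of multiobjective optimization. GECCO, 2011.

[TZD26] J. Tu, W. Zheng, B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169, 2026.

[Weg01] I. Wegener. Theoretical aspects of evolutionary algorithms. ICALP, 2001.

[ZL07] Q. Zhang, H. Li. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. IEEE Trans. Evol. Comput., 2007.
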